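# The Price of Unbiasedness for Differentially Private Contracting Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear observer can be made private by adding noise at its input, which biases the estimate, or at its output, which does not but can require far more noise. This paper asks whether the extra noise is necessary to avoid bias. We consider constant-gain observers that contract at rate $\rho$ in the Euclidean norm, run over an infinite horizon, and must hide input deviations of bounded $\ell_2$ norm. Bias and error are measured against the non-private estimate, and $T=1/(1-\rho)$. Under concentrated differential privacy, we find the exact minimax error of unbiased mechanisms over the observers whose Jacobians lie in a given convex body of contractions. It is the infimum of the errors of additive Gaussian output noises. When only $\rho$ is specified it has order $T^2$, against $T$ for input perturbation. For scalar observers and $(\epsilon,\delta)$-differential privacy with fixed $\epsilon\le1$, the minimax mean squared error with bias at most $b$ is $T+T^2/(1+b^2+T\sqrt\delta)$, up to factors polylogarithmic in $T$ and $1/\delta$. The upper bound comes from a new event-triggered mechanism.

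## 1. Introduction

Published estimates of the state of a population are often averaged over time or pooled across regions. These operations reduce zero-mean privacy noise but leave systematic errors in place. The bias of a private estimator therefore matters separately from its variance.

For nonlinear observers this leads to a design choice, described by Le Ny [1]. Noise added to the measurements passes through the nonlinearity and generally acquires a nonzero mean. This is one of his reasons for perturbing the output instead, with a noise level set by contraction analysis. For a slowly contracting observer, with memory $T=1/(1-\rho)$, the choice is expensive. When deviations of bounded energy must be hidden, the mean squared error grows from order $T$ to order $T^2$. For a memoryless quadratic map, the bias of input perturbation can simply be subtracted [1, Example 1]. Can some mechanism likewise combine the accuracy of input perturbation with the unbiasedness of output perturbation for dynamic observers? If not, how much accuracy does a given bias buy?

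We show that in the worst case no such mechanism exists. Under concentrated differential privacy, no unbiased mechanism improves on the best additive Gaussian output noise, even by a constant factor, over any class of observers specified by a convex body of contracting Jacobians (Theorem 1). For the class of all $\rho$-contracting observers with identity gain, the white noise of [1] is exactly optimal (Corollary 1). For scalar observers and $(\epsilon,\delta)$-differential privacy with fixed $\epsilon\le 1$, we determine the whole tradeoff up to logarithmic factors (Theorem 2). For example, when $\delta=T^{-2}$ and the permitted bias $b$ lies between $1$ and $\sqrt T$, the optimal root mean squared error is about $T/b$. Output and input perturbation are the two ends of this curve, and both are polynomially suboptimal in between.

Previous work on private filtering optimizes linear architectures [2] or analyzes Gaussian output noise for nonlinear systems [1, 3]. To our knowledge, it gives no lower bounds for general unbiased mechanisms.

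The closest result to Theorem 1 is due to Nikolov and Tang [4], building on [5]. They prove that Gaussian noise is nearly optimal among unbiased estimators of a mean. We use their covariance functional and their variance argument. However, their queries are linear and their bounds are not sharp in the constant. For a nonlinear observer, the directions that must be hidden occur at different input signals, and a mechanism could try to adapt its noise to each of them.

The closest result to Theorem 2 is the tradeoff of Kamath et al. [6] for means of heavy-tailed distributions, which has a similar dependence on $b$ and $\delta$. There the bias comes from clipping unbounded samples. Here the sensitivity is finite, and the obstruction comes from the dynamics. Methods for debiasing functions of Laplace-perturbed data are developed in [7, 8].

Section 2 states the problem. Section 3 treats unbiased mechanisms in any dimension, and Section 4 treats scalar observers with bounded bias. Section 5 revisits an example of [1] and considers other adjacency relations.

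*Notation:* We write $|\cdot|$ for the Euclidean norm or the length of an interval, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_p$ for the $\ell_p$ norm of a signal. The pseudoinverse of $\Sigma$ is $\Sigma^\dagger$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Problem Statement

### 2.1. Observers and Mechanisms

For a public model with dynamics $f_k$ and measurement functions $g_k$, consider the Luenberger-type observer
$$z_{k+1}=f_k(z_k)+H(y_k-g_k(z_k))=F_k(z_k)+Hy_k,\qquad z_0=0,\tag{2.1}$$
where $z_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, $H\ne0$ and $F_k=f_k-Hg_k$. We assume that each $F_k$ is $\mathcal C^1$ with $\|F_k'(x)\|\le\rho$ on $\mathbb R^n$, where $0<\rho<1$, and we set $T=1/(1-\rho)$.

For two inputs $y,\tilde y$, the differences $\pi=\tilde y-y$ and $d=z(\tilde y)-z(y)$ satisfy
$$d_{k+1}=J_kd_k+H\pi_k,\qquad d_0=0,\tag{2.2}$$
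where $J_k$ is the average of $F_k'$ along a segment. Hence $\|d\|_2\le\|H\|\,T\,\|\pi\|_2$, which is the sensitivity bound of [1].

**Definition 1.** A *mechanism* $M$ is a randomized map from signals $y\in(\mathbb R^m)^{\mathbb N}$ to signals $\hat x\in(\mathbb R^n)^{\mathbb N}$. Its bias and error are
$$\operatorname{bias}(M)=\sup_{y,k}|\mathbb E\hat x_k-z_k(y)|,\qquad \operatorname{mse}(M)=\sup_{y,k}\mathbb E|\hat x_k-z_k(y)|^2 .$$

A mechanism may be tailored to the observer. Our lower bounds allow it to be noncausal, and the mechanisms we construct are causal.

### 2.2. Differential Privacy

Except in Section 5.2, two signals are *adjacent* if $\|y-\tilde y\|_2\le1$. This is the $\ell_2$ relation of [1] with its radius normalized.

**Definition 2.** $M$ is *$(\epsilon,\delta)$-differentially private* if $\mathbb P(M(y)\in S)\le e^\epsilon\,\mathbb P(M(\tilde y)\in S)+\delta$ for all adjacent $y,\tilde y$ and all measurable $S$.

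Integrating over level sets gives, for bounded $\psi\ge0$,
$$\mathbb E\psi(M(y))\le e^\epsilon\,\mathbb E\psi(M(\tilde y))+\delta\sup\psi.\tag{2.3}$$

Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q(dP/dQ)^\alpha$ be the Rényi divergence of order $\alpha>1$, taken to be infinite unless $P\ll Q$.

**Definition 3.** Two laws are *$t$-close* if both of their Rényi divergences are at most $\alpha t^2/2$ for every $\alpha>1$. $M$ is *$\mu$-private* if its output laws at adjacent inputs are $\mu$-close.

This is $\mu^2/2$-zero-concentrated differential privacy [9]. We use the following standard facts [9, 10].

- $D_\alpha$ does not increase under post-processing and is additive over countable products. On a Polish space it is jointly lower semicontinuous for weak convergence [10, Theorem 19].
- $D_\alpha(\mathcal N(u,\Sigma)\|\mathcal N(0,\Sigma))=\alpha\, u^\top\Sigma^\dagger u/2$ for $u$ in the range of $\Sigma$.
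- The values of $\mu^2$ add under adaptive composition.
- A $\mu$-private mechanism is $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\,\delta)$-differentially private for every $\delta\in(0,1)$.

### 2.3. Input and Output Perturbation

Adding white Gaussian noise of standard deviation $\|H\|T/\mu$ to each component of $z$ is $\mu$-private and unbiased, with
$$\operatorname{mse}=n\|H\|^2T^2/\mu^2.\tag{2.4}$$

Adding white Gaussian noise of standard deviation $1/\mu$ to $y$ is also $\mu$-private. The error then follows (2.2) with $\pi_k$ centered and independent of $J_kd_k$. Thus $\mathbb E|d_{k+1}|^2\le\rho^2\,\mathbb E|d_k|^2+\|H\|_F^2/\mu^2$, and
$$\operatorname{mse}\le\|H\|_F^2\,T/\mu^2.\tag{2.5}$$
For a linear observer this second mechanism is unbiased as well. The question is how much of the gap between (2.4) and (2.5) is forced by nonlinearity.

## 3. Unbiased Mechanisms

### 3.1. Basic Results

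Definition 3 gives small deviations no more protection than deviations of norm one. On an infinite horizon, however, a small deviation can be repeated many times. The first lemma uses this to extract a guarantee that scales with the size of the deviation. Its proof relies on the empirical-measure argument behind de Finetti's theorem [11].

For a word $y=(y_0,\dots,y_{\ell-1})$, write $z(y)=(z_1,\dots,z_\ell)\in\mathbb R^{n\ell}$.

**Lemma 1.** *Suppose that $F_k=F$ for all $k$ and $F(0)=0$. Let $M$ be unbiased and $\mu$-private with $\operatorname{mse}(M)\le v$, and let $Y$ be a finite set of words of length $\ell$. Then there are laws $P_y$ on $\mathbb R^{n\ell}$, $y\in Y$, such that:*

1. *$P_y$ has mean $z(y)$, and its covariance has trace at most $\ell v$;*
2. *$P_y$ and $P_{y'}$ are $(\mu/\sqrt r)$-close for every integer $r\ge1$ with $r\|y-y'\|_2^2\le1$.*

*Proof.* Draw $y^1,\dots,y^W$ independently and uniformly from $Y$. Feed $M$ these words in order, each followed by $W$ zeros, and then zeros forever. Let $X^w\in\mathbb R^{n\ell}$ be the published values corresponding to word $w$. At the start of each word the observer state is $O(\rho^W)$. Hence, given the input, $X^w$ has mean $z(y^w)+O(\rho^W)$ and a covariance of trace at most $\ell v$.

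Let $\Pi^W$ be the empirical measure of the $W$ pairs $(y^w,X^w)$. The mean measures $\mathbb E\Pi^W$ are tight, so along a subsequence $\Pi^W$ converges in law to a random probability measure $\Pi$. By the law of large numbers, the first marginal of $\Pi$ is almost surely uniform. Set
$$\Pi_y=(\#Y)\,\Pi(\{y\}\times\cdot),\qquad P_y=\mathbb E\Pi_y.$$
Claim 1 follows from uniform integrability and Fatou's lemma.

For claim 2, choose $r$ distinct indices $w_1,\dots,w_r$ uniformly, and let $\tilde\Pi^W$ be the empirical measure of the other $W-r$ pairs. Let $Q^W_y$ be the law of $(\tilde\Pi^W,X^{w_1},\dots,X^{w_r})$ given that all $r$ chosen words equal $y$. Once the indices and the other words are fixed, this tuple is a function of the output of $M$, and the inputs corresponding to $y$ and $y'$ are adjacent. The indices and the other words have the same law in both cases. Therefore $D_\alpha(Q^W_y\|Q^W_{y'})\le\alpha\mu^2/2$.

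Without conditioning, $\tilde\Pi^W$ and the chosen pairs converge jointly in law to $\Pi$ and $r$ independent samples from $\Pi$. The conditioning event is both open and closed, and in the limit its probability given $\Pi$ is the constant $(\#Y)^{-r}$. So $Q_y^W$ converges to the joint law of $\Pi$ and $r$ independent samples from $\Pi_y$, with the law of $\Pi$ unchanged.

Put $Z=\exp((\alpha-1)D_\alpha(\Pi_y\|\Pi_{y'}))$. Lower semicontinuity gives $\mathbb EZ^r\le e^{(\alpha-1)\alpha\mu^2/2}$. By post-processing and Jensen's inequality,
$$e^{(\alpha-1)D_\alpha(P_y\|P_{y'})}\le\mathbb EZ\le(\mathbb EZ^r)^{1/r}\le e^{(\alpha-1)\alpha\mu^2/(2r)}.\qquad\square$$

The next lemma is a version of the Hammersley–Chapman–Robbins inequality in which the second moment is taken under a third law.

**Lemma 2.** *Let $P,Q$ be $t$-close with $0<t\le1/8$, and let $Q,P_0$ be $s$-close. Then, for $\psi\in L^2(P_0)$,*
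$$(\mathbb E_P\psi-\mathbb E_Q\psi)^2\le\Big(e^{t^2}-1+Ct^2\sqrt{e^{3s^2}-1}\Big)\,\mathbb E_{P_0}\psi^2 .$$

*Proof.* Let $R=dP/dQ$ and $\Lambda=dQ/dP_0$. By the Cauchy–Schwarz inequality, the left side is at most $\mathbb E_{P_0}\psi^2$ times
$$\mathbb E_Q[(R-1)^2\Lambda]\le\mathbb E_Q(R-1)^2+\big(\mathbb E_Q(R-1)^4\;\mathbb E_Q(\Lambda-1)^2\big)^{1/2}.$$
The bound on $D_2$ gives $\mathbb E_Q(R-1)^2\le e^{t^2}-1$. The bound on $D_3$, together with $\mathbb E_Q\Lambda\ge1$, gives $\mathbb E_Q(\Lambda-1)^2\le e^{3s^2}-1$.

Finally, let $u=|\ln R|/t$. The bounds on $D_{1/t}(P\|Q)$ and $D_{1+1/t}(Q\|P)$ give $\mathbb E_Qe^u\le2e$. Since $(R-1)^4\le t^4u^4e^{4tu}\le Ct^4e^u$, we get $\mathbb E_Q(R-1)^4\le Ct^4$. $\square$

### 3.2. Optimality of Gaussian Output Noise

Let $\mathcal J$ be a compact convex subset of $\{J\in\mathbb R^{n\times n}:\|J\|\le\rho\}$ with nonempty interior. Let $\mathcal D_\ell\subset\mathbb R^{n\ell}$ be the set of solutions $(d_1,\dots,d_\ell)$ of (2.2) with all $J_k\in\mathcal J$ and $\|\pi\|_2\le1$. Define
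$$\Gamma_\ell=\frac1\ell\min\{\operatorname{Tr}\Sigma:\ \Sigma\succeq dd^\top\text{ for all }d\in\mathcal D_\ell\}.\tag{3.1}$$
Up to normalization, this is the functional of [4] applied to $\mathcal D_\ell$.

**Theorem 1.** *The limit $\Gamma=\lim_\ell\Gamma_\ell$ exists, and for every $\mu>0$,*
$$\sup_{(F_k)}\ \inf_M\ \operatorname{mse}(M)=\Gamma/\mu^2 .$$
*The supremum is over the observers (2.1) with gain $H$ and all Jacobians in $\mathcal J$, and the infimum is over unbiased $\mu$-private mechanisms. This value is approached by adding to $z$ a centered Gaussian signal whose law does not depend on $y$ or $(F_k)$.*

*Proof.* Denote the left side by $V$. We show that $\sup_\ell\Gamma_\ell\le\mu^2V\le\liminf_\ell\Gamma_\ell$.

*Upper bound.* Let $\Sigma$ attain (3.1). For each integer $s>-\ell$, place an independent $\mathcal N(0,\Sigma/\ell)$ vector on the times $s+1,\dots,s+\ell$. Let $\xi$ be the sum of these vectors and of a white Gaussian noise with covariance $I/\ell$. Then $\mathbb E|\xi_k|^2=\Gamma_\ell+n/\ell$ for $k\ge1$. The known value $z_0$ needs no noise.

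Consider adjacent inputs. By convexity, (2.2) holds with $J_k\in\mathcal J$. Extend $d$ and $\pi$ by zero to negative times. On the block $s+1,\dots,s+\ell$, the signal $d$ is the sum of the free response from $d_s$ and a forced response $u^s\in p_s\mathcal D_\ell$, where $p_s^2=\sum_{k=s}^{s+\ell-1}|\pi_k|^2$. Averaging over the $\ell$ blocks that contain each time gives
$$d=\frac1\ell\sum_su^s+e,\qquad|e_k|\le\frac1\ell\sum_{i\ge1}\rho^i|d_{k-i}|,\qquad\|e\|_2\le\frac{\|H\|T^2}\ell .$$
A shift of $\xi$ by $d$ is therefore produced by shifting block $s$ by $u^s/\ell$ and the white noise by $e$. Since $(u^s)^\top\Sigma^\dagger u^s\le p_s^2$, the resulting divergence is at most $\alpha/2$ times
$$\frac1\ell\sum_sp_s^2+\ell\|e\|_2^2\le1+\frac{\|H\|^2T^4}\ell .$$
Rescale $\xi$ to obtain $\mu$-privacy, and let $\ell\to\infty$.

*Lower bound.* Fix $\ell$ and $v>V$. Take finitely many points $d^i\in\mathcal D_\ell$, generated by inputs $\pi^i$ and matrices $J_k^i$ in the interior of $\mathcal J$. Points of this kind are dense in $\mathcal D_\ell$. We build one observer that realizes all the $d^i$ near the zero input.

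Fix $J_*$ in the interior of $\mathcal J$. Since $H\ne0$, we can choose words $y^i$ for which the states $x^i_k$, $1\le k\le\ell$, of
$$x^i_{k+1}=J_*x^i_k+Hy^i_k,\qquad x^i_0=0,$$
are nonzero and distinct over all pairs $(i,k)$. Set
$$F(x)=J_*x+\sum_i\sum_{k=1}^{\ell-1}\chi(|x-x_k^i|)\,(J^i_k-J_*)(x-x^i_k).$$
Here $\chi$ is a smooth $[0,1]$-valued cutoff equal to one near zero. Its support is so small that the summands have disjoint supports avoiding the origin. Taking $\chi(u)$ to be a slowly varying function of $\ln u$ makes $\sup|u\chi'(u)|$ arbitrarily small. The Jacobian of $F$ then stays arbitrarily close to the segments $[J_*,J^i_k]$, and hence lies in $\mathcal J$. For a sufficiently small $\eta>0$, this observer satisfies
$$z(y^i+\eta\pi^i)-z(y^i)=\eta d^i\quad\text{for all }i.$$

For $a>0$, the map $x\mapsto aF(x/a)$ has the same set of Jacobians. It therefore admits an unbiased $\mu$-private mechanism with error at most $v$. Apply Lemma 1 to this mechanism and the words $0$, $ay^i$ and $a(y^i+\eta\pi^i)$. The law $P_0$ is centered, and its covariance $\Sigma_a$ has trace at most $\ell v$.

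Now apply Lemma 2 with $P=P_{a(y^i+\eta\pi^i)}$, $Q=P_{ay^i}$, $t^2=\mu^2/\lfloor(a\eta)^{-2}\rfloor$, $s=O(a)$ and $\psi(X)=\theta^\top X$. As $a\to0$,
$$(a\eta\,\theta^\top d^i)^2\le(1+o(1))\,\mu^2a^2\eta^2\;\theta^\top\Sigma_a\theta\qquad\text{for all }\theta\in\mathbb R^{n\ell}.$$
Any limit point $\Sigma$ of $\mu^2\Sigma_a$ thus satisfies $\Sigma\succeq d^i(d^i)^\top$ for all $i$, and $\operatorname{Tr}\Sigma\le\mu^2\ell v$. By compactness and density, some $\Sigma$ with this trace bound is feasible in (3.1). Hence $\Gamma_\ell\le\mu^2v$. $\square$

**Corollary 1.** *Let $\mathcal J=\{J:\|J\|\le\rho\}$. If $H=I$, then $\Gamma=nT^2$, so the white output noise of (2.4) is exactly minimax among unbiased $\mu$-private mechanisms. For every $H$,*
$$\tfrac18\rho^2\,n\|H\|^2T^2\le\Gamma\le n\|H\|^2T^2 .$$

*Proof.* The upper bound is (2.4). For the lower bounds, let $d$ be a random element of $\mathcal D_\ell$ and $S=\mathbb E\,dd^\top$. A feasible $\Sigma\succ0$ satisfies $\operatorname{Tr}(\Sigma^{-1}S)\le1$, so $\operatorname{Tr}\Sigma\ge(\operatorname{Tr}S^{1/2})^2$ by the Cauchy–Schwarz inequality. This extends to singular $\Sigma$ by continuity, and it remains valid if $d$ is restricted to a subset of times.

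Let $e_k$ be independent uniform unit vectors. For $H=I$, take $\pi_k=e_{k+1}/\sqrt\ell$, and let $J_k$ be $\rho$ times an orthogonal map sending $e_k$ to $e_{k+1}$. Then $d_k=T(1-\rho^k)e_k/\sqrt\ell$. Thus $\operatorname{Tr}S^{1/2}=\sqrt n\sum_k|d_k|\sim T\sqrt{n\ell}$, which gives $\Gamma\ge nT^2$.

For general $H$, choose a unit vector $u$ with $|Hu|=\|H\|$, and let $\ell$ be even. At even times take $\pi_k=\sqrt{2/\ell}\,u$, and let the orthogonal map $J_k/\rho$ align $d_k$ with $Hu$. At odd times take $\pi_k=0$, and let $J_k/\rho$ align $d_k$ with $e_{k+1}$. Then
$$d_{2j}=\rho\|H\|\sqrt{2/\ell}\;\frac{1-\rho^{2j}}{1-\rho^2}\,e_{2j}.$$
Restricting to even times gives $\Gamma\ge n\rho^2\|H\|^2/(2(1-\rho^2)^2)\ge n\rho^2\|H\|^2T^2/8$. $\square$

*Remark 1.* The observers in the proof of Theorem 1 vary at arbitrarily fine scales, so the theorem leaves open that a tiny bias could buy a large improvement. Proposition 2 below rules this out.

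## 4. Scalar Observers with Bounded Bias

In this section $n=m=1$, $H=1$ and $T\ge2$.

### 4.1. An Event-Triggered Mechanism

The mechanism uses input perturbation to maintain a public interval that approximately contains the state. As long as this interval hardly shrinks, the dynamics on it are close to a translation or a reflection, and these maps carry zero-mean noise to zero-mean noise. The output is therefore sampled and perturbed only occasionally. The intervals are refreshed on the dyadic schedule of the private counters of [12, 13].

**Proposition 1.** *For every scalar observer (2.1), every $\mu>0$ and every integer $1\le\tau\le T$, there is a causal $\mu$-private mechanism of the form $\hat x_t=z_t+e_t+\zeta_t$, where $e_t$ is known to the mechanism at time $t$ and*
$$\mathbb Ee_t^2\le C\tau/\mu^2,\qquad\mathbb E\zeta_t=0,\qquad\mathbb E\zeta_t^2\le104\,T^2/(\mu^2\tau).$$

*Proof. Construction.* Let $\nu=\sqrt2/\mu$ and $\hat y_k=y_k+\nu G_k$, with $G$ a standard white Gaussian noise. Let $\Phi_{s,t}$ be the flow of (2.1) from time $s$ to time $t$ under the input $\hat y$. Let $h\ge0$ be the least integer with $N:=\tau2^h\ge T$, so that $2^h\le2T/\tau$. Put $\beta=\nu\sqrt\tau$ and $r_j=\beta2^{3j/4}$. Define compact intervals by
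$$K_t=\begin{cases}\Phi_{0,t}(0)+[-r_h,r_h]&\text{if }t\text{ is a multiple of }N,\\ \Phi_{t-\tau2^j,\,t}(K_{t-\tau2^j})+[-r_j,r_j]&\text{if }t\text{ is an odd multiple of }\tau2^j,\ 0\le j<h,\\ \Phi_{t-1,t}(K_{t-1})&\text{otherwise.}\end{cases}$$
Call $t$ a *sampling time* if $t$ is a multiple of $\tau$, or if $|K_t|<|K_s|-\beta$, where $s$ is the preceding sampling time. At each sampling time $s$, publish $\hat x_s=z_s+\sigma G'_s$. Here $\sigma^2=104T^2/(\mu^2\tau)$, and $G'$ is an independent copy of $G$.

Now let $t$ be arbitrary, let $s\le t$ be the last sampling time, and write $K_s=[a,a']$ and $\phi=\Phi_{s,t}$. The map $\phi$ is 1-Lipschitz, and $|\phi(K_s)|=|K_t|\ge a'-a-\beta$. The points of $K_s$ where $\phi$ is smallest and largest are thus at least $a'-a-\beta$ apart, which gives
$$|\phi(a')-\phi(a)|\ge a'-a-2\beta.$$
Let $\theta=\pm1$ be the sign of $\phi(a')-\phi(a)$, with $\theta=1$ in case of a tie. The function $x-\theta\phi(x)$ is nondecreasing and increases by at most $2\beta$ on $K_s$. Hence $U_t(x):=\phi(a)+\theta(x-a)$ satisfies
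$$|U_t(x)-\Phi_{s,t}(x)|\le2\beta+2\operatorname{dist}(x,K_s)\quad\text{for all }x.\tag{4.1}$$

Publish $\hat x_t=U_t(\hat x_s)$. This has the stated form, with $e_t=U_t(z_s)-z_t$ and $\zeta_t=\theta\sigma G'_s$. Since $s$ and $U_t$ depend only on $\hat y_0,\dots,\hat y_{t-1}$, the mechanism is causal, and $\zeta_t$ is centered with variance $\sigma^2$.

*Privacy.* Let $t$ be an odd multiple of $\tau2^j$ with $j<h$, and let $s=t-\tau2^j$. Each $K_u$ with $s<u<t$ is defined from some $K_{u'}$ with $s\le u'<u$. By induction, $K_{t-1}\supset\Phi_{s,t-1}(K_s)$, and so $|K_t|\le|K_{t-1}|+2r_j$. At times that are not multiples of $\tau$, the length cannot increase. The sum of all decreases of $|K_t|$ within a window $[pN,(p+1)N)$ is therefore at most
$$2r_h+\sum_{j<h}2^{h-j-1}\cdot2r_j\le9\beta2^h .$$
Consequently each window contains at most $10\cdot2^h$ sampling times, whatever $\hat y$ is.

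Fix $\hat y$, and with it the set $S$ of sampling times. For adjacent inputs, (2.2) and the Cauchy–Schwarz inequality give $d_k^2\le T\sum_{i<k}\rho^{k-1-i}\pi_i^2$. Since $\rho^N\le1/e$,
$$\sum_{k\in S}d_k^2\le T\cdot10\cdot2^h\Big(1+\frac1{1-\rho^N}\Big)\le\frac{52T^2}\tau=\frac{\mu^2\sigma^2}2 .$$
So the samples are $(\mu/\sqrt2)$-private for each fixed $\hat y$. The signal $\hat y$ is also $(\mu/\sqrt2)$-private, and composition gives $\mu$-privacy.

*Accuracy.* For deterministic times $s\le t$, let $\Delta_{s,t}=\Phi_{s,t}(z_s)-z_t$. Then $\Delta_{s,t+1}=J_t\Delta_{s,t}+\nu G_t$, where $|J_t|\le\rho$ and $G_t$ is independent of $J_t\Delta_{s,t}$. When an even power of this sum is expanded, the terms with odd powers of $G_t$ have zero mean. By induction, the even moments of $\Delta_{s,t}$ are at most those of a centered Gaussian with variance $\nu^2\min(t-s,T)$.

Using $(|x|-r)_+\le x^4/r^3$, we obtain, whenever $\min(t-s,T)\le\tau2^j$,
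$$\big(\mathbb E(|\Delta_{s,t}|-r_j)_+^2\big)^{1/2}\le\sqrt{105}\,\beta2^{-j/4}.$$
In the first case of the definition of $K_t$, we have $\operatorname{dist}(z_t,K_t)=(|\Delta_{0,t}|-r_h)_+$. In the second, with $s=t-\tau2^j$,
$$\operatorname{dist}(z_t,K_t)\le\operatorname{dist}(z_s,K_s)+(|\Delta_{s,t}|-r_j)_+ ,$$
and $s$ is a multiple of $\tau2^{j+1}$. Iterating uses each $j$ at most once. Hence $\mathbb E\operatorname{dist}(z_t,K_t)^2\le C\beta^2$ at all multiples of $\tau$.

For general $t$, let $s_0\le t$ be the last multiple of $\tau$, and let $\Delta^*=\max_{s_0\le u\le t}|\Delta_{s_0,u}|$. We have
$$\Delta_{s_0,u}^2\le\nu^2\sum_{k=s_0}^{u-1}G_k^2+2\nu\sum_{k=s_0}^{u-1}J_k\Delta_{s_0,k}G_k .$$
The last term is a martingale with second moment at most $2\beta^4$, so Doob's inequality gives $\mathbb E(\Delta^*)^2\le4\beta^2$.

The last sampling time $s$ lies in $[s_0,t]$. Therefore $\operatorname{dist}(z_s,K_s)\le\operatorname{dist}(z_{s_0},K_{s_0})+\Delta^*$ and $|\Phi_{s,t}(z_s)-z_t|\le2\Delta^*$. By (4.1),
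$$|e_t|\le2\beta+2\operatorname{dist}(z_{s_0},K_{s_0})+4\Delta^*,$$
and so $\mathbb Ee_t^2\le C\beta^2$. $\square$

### 4.2. Effect of Hidden Reflections

The matching lower bound holds for a single time-invariant observer for each $\rho$:
$$z_{k+1}=\rho\,\varphi(z_k)+y_k,\qquad\varphi(x)=\begin{cases}|x|,&|x|\ge1,\\(1+x^2)/2,&|x|<1.\end{cases}\tag{4.2}$$
A slow drift of small energy can decide on which side of the origin the state meets the fold, and hence whether a stored signal is reflected. The state then encodes running products of private signs. We first show that a private output reveals few of these products.

Let $B_1,\dots,B_h\ge2$ be integers, and put $N_0=1$, $N_j=B_1\cdots B_j$ and $L=N_h$. Partition the *leaves* $1,\dots,L$ into consecutive *level-$j$ blocks* of size $N_j$. Place a bit $\omega_i=\pm1$ between leaves $i$ and $i+1$, and say that it is *owned* by the smallest block containing both. A level-$j$ block thus owns the $B_j-1$ bits separating its children. Let $s_i=\omega_1\cdots\omega_{i-1}$.

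**Lemma 3.** *Let the bits be independent and uniform. Let $O$ be a randomized function of $\omega$ that is $(\epsilon,\delta)$-differentially private for changes confined to the bits owned by any one block. Then, for every random variable $Z$ with $|Z|\le1$,*
$$\sum_{i=1}^L\mathbb E\big[\mathbb E[Zs_i\mid O]^2\big]\le e^{\epsilon h}\big(\mathbb EZ^2+h\delta L\big).$$

*Proof.* Let $u=u(O)\in\mathbb R^L$ satisfy $|u|\le1$, and put $S_I=\sum_{i\in I}u_is_i$. Take a level-$j$ block $I$, and condition on all bits except the vector $\omega_I$ that it owns. Then
$$S_I=\sum_{I'}\sigma_{I'}(\omega_I)X_{I'}(O),$$
where the sum is over the children of $I$. Here $\sigma_{I'}$ is the product of the owned bits preceding $I'$, the function $X_{I'}$ does not involve $\omega_I$, and $X_{I'}^2=S_{I'}^2$.

Since $S_I^2\le N_j$, inequality (2.3) lets us replace $O$ by the output on an independent copy of $\omega_I$, at the cost of a factor $e^\epsilon$ and an additive term $\delta N_j$. This comparison is the one used in tracing arguments [14]. The $\sigma_{I'}$ are orthonormal, so
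$$\mathbb ES_I^2\le e^\epsilon\sum_{I'}\mathbb ES_{I'}^2+\delta N_j.$$
Summing over blocks and iterating over levels gives
$$\mathbb E(u^\top s)^2\le e^{\epsilon h}(\mathbb E|u|^2+h\delta L).$$

Let $\lambda(O)$ be the largest eigenvalue of $\mathbb E[ss^\top\mid O]$. Take $u$ to be a corresponding unit eigenvector when $\lambda>e^{\epsilon h}$, and zero otherwise. This yields $\mathbb E(\lambda-e^{\epsilon h})_+\le e^{\epsilon h}h\delta L$. Finally, the Cauchy–Schwarz inequality gives
$$|\mathbb E[Zs\mid O]|^2\le\lambda\,\mathbb E[Z^2\mid O]\le e^{\epsilon h}\,\mathbb E[Z^2\mid O]+(\lambda-e^{\epsilon h})_+ ,$$
and we take expectations. $\square$

Define
$$\Psi=T+\frac{T^2}{1+b^2+T\sqrt\delta}.$$

**Proposition 2.** *Let $0\le\epsilon\le1$, $0\le\delta\le1/2$ and $b\ge0$. Every $(\epsilon,\delta)$-differentially private mechanism for (4.2) with bias at most $b$ satisfies $\operatorname{mse}\ge c\,\Psi/\ln^2T$.*

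*Proof.* Let $v$ be the error of the mechanism.

*Step 1: $v\ge T/64$.* Compare the input $y\equiv1$ with $y+\pi$, where $\pi$ has unit norm and $\pi_i$ is a positive multiple of $\rho^{k-1-i}$ for $i<k$ and zero afterward. From time $1$ on, both trajectories stay in the linear region $[1,\infty)$. So $d_k^2=\sum_{i<k}\rho^{2i}\ge T/2$ for large $k$.

Let $p$ be the larger of the two probabilities that $\hat x_k$ misses its target by at least $d_k/2$. Privacy gives $1-p\le ep+1/2$. Thus $p\ge1/8$ and $v\ge T/64$.

*Step 2: parameters.* Put
$$A=2(1+b^2+T\sqrt\delta)^{1/2},\qquad\tau_0=\lceil256A^2\rceil,\qquad\bar h=2+\log_2\log_2T.$$
Then $A\ge2$, $b\le A/2$ and $\delta\le A^4/T^2$. If $T<2(\bar h+1)\tau_0$, then $\Psi\le C\bar hT$ and Step 1 suffices.

Otherwise, let $L\ge2$ be the largest power of two with $(\bar h+1)\tau_0L\le T$, and let $W=\lfloor T/(64A^2)\rfloor$. Then
$$WL\ge cT^2/(\bar hA^4).\tag{4.3}$$
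Use the block sizes $N_j=\min(2^{2^{j-1}},L)$, stopping at the first index $h$ with $N_h=L$. Then $h\le\bar h$ and $B_j-1\le N_{j-1}$.

Give each leaf one time step, and give each bit owned at level $j$ a *slot* of $\tau_0B_j$ consecutive steps. Laid out in order, the leaves and slots occupy
$$L+\sum_{j=1}^h\frac L{N_j}(B_j-1)\tau_0B_j\le(h+1)\tau_0L\le T$$
steps.

*Step 3: trajectories.* Let $\bar T=\lceil T\rceil$. An *epoch* has local times $0\le t\le3\bar T$, with its leaves and slots placed in the middle third. It is parametrized by bits $\omega$ and one further sign $u$. Define the following sequences.

- $a_t=A\min(1,\ t/\bar T,\ 3-t/\bar T)$.
- $\theta_t$ is $u$ times the product of the bits whose slots end strictly before $t$.
- $q_t=2A\omega_i\,l/\tau$ if $t$ is step $l\in\{1,\dots,\tau\}$ of a slot of length $\tau$ holding $\omega_i$, and $q_t=0$ outside the slots.
- $p_t=0$ at the last step of a slot, and $p_t=4A$ otherwise.

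We prescribe the trajectory $z_t=p_t+q_t+a_t\theta_t$ and realize it with the input $y_t=z_{t+1}-\rho\varphi(z_t)$.

At the last step of a slot, $z_t=2A\omega_i+a_t\theta_t$, so $\varphi(z_t)=2A+a_t\theta_{t+1}$. At all other times $z_t\ge A$, so $\varphi(z_t)=z_t$, and $\theta_{t+1}=\theta_t$. Therefore
$$y_t=\bar y_t+(a_{t+1}-\rho a_t)\,\theta_{t+1}+q'_t.\tag{4.4}$$
Here $\bar y_t$ does not depend on $(u,\omega)$. The last term is $q_t'=2A\omega_i(l-\rho(l-1))/\tau$ if $t+1$ is step $l$ of a slot of length $\tau$ holding $\omega_i$, and zero otherwise. In particular $|q_t'|\le4A/\tau$. Also $|a_{t+1}-\rho a_t|\le2A/T$ and $3\bar T\le4T$, so the middle term of (4.4) has $\ell_2$ norm at most $4A/\sqrt T$ over the epoch.

Every epoch starts and ends at the state $4A$. After one fixed input that reaches this state, concatenate $W$ epochs, with all bits and all signs $u_1,\dots,u_W$ independent and uniform. Continue with zero inputs. Two kinds of changes produce adjacent inputs:

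- Changing the bits owned by one block in one epoch moves the input by at most $8A/\sqrt{\tau_0}+8A/\sqrt T\le1$.
- Changing any of the signs $u_w$, even all of them, moves it by at most $8A\sqrt{W/T}\le1$.

*Step 4: the output reveals little.* Let $O$ be the entire output, let $u=(u_w)$, and let $\bar u=\mathbb E[u\mid O,\text{ all bits}]$. Condition on the bits, and apply (2.3) to $|u^\top\bar u(O)|\le W$, replacing $O$ by the output on an independent copy of $u$. This gives
$$\mathbb E|\bar u|^2=\mathbb E\,u^\top\bar u\le e^\epsilon(\mathbb E|\bar u|^2)^{1/2}+\delta W,$$
and hence $\mathbb E|\bar u|^2\le e^2+2\delta W$. After averaging over the bits, some epoch $w$ has $\mathbb E\bar u_w^2\le e^2/W+2\delta$.

Apply Lemma 3 to this epoch with $Z=\bar u_w$, treating $u$ and the bits of the other epochs as internal randomness. At the time $t$ of leaf $i$, we have $\theta_t=u_ws_i$ and $\mathbb E[\theta_t\mid O]=\mathbb E[\bar u_ws_i\mid O]$. So for some leaf time $t$,
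$$\gamma:=\mathbb E\big[\mathbb E[\theta_t\mid O]^2\big]\le e^{h}\Big(\frac{e^2}{WL}+(h+2)\delta\Big)\le\frac{CA^4\ln^2T}{T^2}.$$
The last inequality uses (4.3) and $\bar he^{\bar h}\le C\ln^2T$.

*Step 5: conclusion.* At this time $z_t=4A+A\theta_t$. The bias constraint and the Cauchy–Schwarz inequality give
$$A/2\le\mathbb E[(\hat x_t-4A)\theta_t]\le\sqrt{(2v+2A^2)\gamma}.$$
Hence $v+A^2\ge cT^2/(A^2\ln^2T)$. By Step 1, $A^2\le T\le64v$, and the result follows. $\square$

### 4.3. The Optimal Tradeoff

**Theorem 2.** *Let $T\ge2$, $0<\epsilon\le1$, $0<\delta\le1/2$ and $b\ge0$. Let $V$ be the supremum, over scalar observers (2.1) with $H=1$, of the infimum of $\operatorname{mse}(M)$ over $(\epsilon,\delta)$-differentially private mechanisms with bias at most $b$. Then*
$$\frac{c}{\ln^2T}\,\Psi\le V\le\frac{C\ln^2(2/\delta)}{\epsilon^4}\,\Psi,\qquad\Psi=T+\frac{T^2}{1+b^2+T\sqrt\delta}.$$

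*Proof.* The lower bound is Proposition 2. For the upper bound, set $\kappa=\mu^{-2}=8\ln(2/\delta)/\epsilon^2$, so that $\mu$-privacy implies $(\epsilon,\delta/2)$-differential privacy. We compare three mechanisms.

First, output perturbation gives $V\le\kappa T^2$.

Second, use Proposition 1 with $\tau=\lfloor\min(T,b^2/(C\kappa))\rfloor$, where $C$ is the constant of that proposition. The bias is at most $b$, and $V\le C\kappa^2(T+T^2/b^2)$. If $\tau=0$, this inequality already follows from the first one.

Third, use Proposition 1 with $\tau=\lfloor T\sqrt\delta\rfloor$, and remove the bias by the rare correction used in [6]. Toss one independent coin at time zero. With probability $\delta/2$ publish $\hat x_t-2e_t/\delta$ for all $t$, and otherwise publish $\hat x$. This mechanism is unbiased and $(\epsilon,\delta)$-differentially private, so
$$V\le C\kappa(T^2/\tau+\tau/\delta)\le C\kappa T/\sqrt\delta.$$
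Again, the case $\tau=0$ follows from the first inequality.

The smallest of the three bounds is at most $C\kappa^2\Psi$. $\square$

*Remark 2.* Fix $\epsilon$, and take $\delta=T^{-2}$ and $b=T^{1/4}$. Input perturbation cannot meet this bias constraint for (4.2) when $T$ is large, since (2.5) would contradict Proposition 2. Output perturbation has error $T^{2+o(1)}$. The event-triggered mechanism has the optimal error $T^{3/2+o(1)}$.

## 5. Examples

### 5.1. Using More Than the Contraction Rate

By Corollary 1, an unbiased design can substantially improve on (2.4) only by using more information than $\rho$. Theorem 1 shows that, when this information is a convex body of Jacobians, coloring the output noise is enough.

Consider a scalar observer with $\mathcal J=[2\bar J-\rho,\rho]$, where $0\le\bar J<\rho$. By (2.2), for adjacent inputs the signal $d_{k+1}-\bar Jd_k$ has $\ell_2$ norm at most
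$$|H|\big(1+(\rho-\bar J)T\big)=|H|(1-\bar J)T.$$
We can therefore perturb $z_{k+1}-\bar Jz_k$ and invert this filter, as in the zero-forcing mechanisms of [2]. This gives
$$\Gamma\le H^2T^2\,\frac{1-\bar J}{1+\bar J}.$$

The link-formation observer of [1, Section 5.1] is $z_{k+1}=z_k+H(y_k-g(z_k))$, with $g$ the logistic function and $H=(1-\rho)/0.09$. Extend $g$ affinely outside the design interval $[-\ln9,\ln9]$, so that $0.09\le g'\le0.25$ everywhere. For $T\ge2$ this fits the setting above with $\bar J=1-17/(9T)$. At the value $\rho=0.9$ used in [1], the colored noise needs only $17/163$ of the variance (2.4). It is still unbiased, and it gives the same guarantee for $\ell_2$ adjacency.

### 5.2. Narrower Adjacency Relations

The paper [1] also considers deviations that are bounded in $\ell_1$ or that decay geometrically. Both classes contain changes of a single sample. For $\|y-\tilde y\|_1\le1$, a scalar observer with $H=1$ has $\ell_2$-sensitivity at most $\sqrt T$, so Gaussian output perturbation has error $T/\mu^2$. Part (a) below shows that, for fixed $\epsilon$ and $\delta=1/T$, unbiased mechanisms cannot improve this exponent.

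**Proposition 3.** *Let $\epsilon\le1$, $\delta\le1/T$, and $T$ be sufficiently large. For each relation below, there is a scalar observer (2.1) with $H=1$ for which every unbiased $(\epsilon,\delta)$-differentially private mechanism satisfies the stated bound.*

*(a) For the relation $\|y-\tilde y\|_1\le1$: $\ \operatorname{mse}\ge Te^{-C\sqrt{\ln T}}$.*

*(b) For changes of one sample by at most one: $\ \operatorname{mse}\ge cT^{1-\epsilon/\ln2}/\ln T-1$.*

*Proof.* Take $B_j=B$ for all $j$, let $L=B^h$ be the largest power of $B$ not exceeding $T/2$, and put $A=1/(4(B-1))$. In (4.2), replace $\varphi(x)$ by $A\varphi(x/A)$.

Use the trajectory of Step 3 of Proposition 2 on the times $1,\dots,2L-1$, with $u=1$, leaves at the odd times, slots of length one, and $a_t=A\rho^{t-1}\ge A/4$. The middle term of (4.4) vanishes. So changing one bit changes one sample by $4A$, and changing the bits owned by one block moves the input by at most one in $\ell_1$.

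Lemma 3 with $Z=1$ gives a leaf time $t$ with $\gamma\le e^{\epsilon h}(2B+h)/T$. As in Step 5, unbiasedness gives $a_t^2\le(\operatorname{mse}+a_t^2)\gamma$. Hence
$$\operatorname{mse}\ge\frac{A^2T}{16\,e^{\epsilon h}(2B+h)}-A^2.$$
Choose $B=\lceil e^{\sqrt{\ln T}}\rceil$ for (a) and $B=2$ for (b). $\square$

## 6. Conclusion

For contracting observers under $\ell_2$ adjacency and concentrated privacy, the extra noise of output perturbation is, in the worst case, the cost of being unbiased. No data-dependent mechanism lowers the minimax error of additive Gaussian noise. For scalar observers, the errors between those of output and input perturbation follow one explicit tradeoff, which an event-triggered mechanism attains up to logarithmic factors.

The lower bound of Proposition 2 extends to higher dimensions by adding decoupled coordinates. The matching mechanism is one-dimensional, and we have not determined the intermediate tradeoff for $n\ge2$.
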